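# A Short Analysis of Edge-Based Mixtures for Prediction and Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Pereira and Singer (1999) that their weight-allocation algorithm runs *Hedge* over all edge-based prunings of a tree, meets the *Hedge* loss bound, and takes time linear in the length of the current path. The proof writes one product of fractions in two ways. In the first form the product is the total weight of the prunings that predict with a given node. In the second, a round of the algorithm changes only one of its factors. No induction over subtrees and no auxiliary recurrence is needed. The same argument covers incomplete trees, the prediction rule and the logarithmic loss, and it uses no outside result.

**Keywords:** mixture models, prunings of decision trees, on-line learning, exponential weights

## 1. Introduction

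Work on context-tree weighting (Willems, Shtarkov, & Tjalkens, 1995) and on decision trees (Buntine, 1990; Helmbold & Schapire, 1997) established that a mixture of exponentially many prunings can be updated by visiting a single path. Pereira and Singer (1999) carried this over to *edge-based* prunings, which may keep some children of a node and discard the others. Their analysis first proves a recurrence for a sum over all prunings of each subtree, and then shows that the weights of *Hedge* (Freund & Schapire, 1997) fit that recurrence. Finally, as a speed-up, they note that an update need only keep certain ratios fixed.

We show that keeping those ratios fixed already makes the algorithm correct. We read the stored weights as biases of independent coins, one per edge. This representation is familiar from Bayesian tree models (Matsushima & Hirasawa, 1994; Nakahara et al., 2022; Papageorgiou & Kontoyiannis, 2022). The probability of stopping at a given node of the path is then a product of fractions. Moving each denominator one place to the left turns those fractions into the ratios that the algorithm keeps fixed.

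The algorithm and both theorems below are due to Pereira and Singer, and our contribution is the proof. After giving it, we compare it with the closest earlier arguments. An appendix treats boundary cases.

## 2. Preliminaries

A *template tree* $\mathcal T$ is a nonempty prefix-closed set of strings over an alphabet $\Sigma$ of $K$ symbols. Its root is the empty string $\lambda$, and every other node also names the edge that enters it. The tree need not be complete. We attach to each node $u$ one extra *terminal edge* $u\bot$, which does not count as an edge of $\mathcal T$.

In round $t=1,\dots,T$, an instance $x^t$ selects a path $\lambda=v_0,v_1,\dots,v_d$ in $\mathcal T$, of length $|x^t|=d$. We put $v_{d+1}=v_d\bot$, so that for every $i\le d$ the path leaves $v_i$ by the edge $v_{i+1}$. Each node $u$ on the path makes a prediction and suffers a loss $l^t_u$. Instances and losses are arbitrary.

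An edge-based *pruning* $\mathcal P$ is a prefix-closed subset of $\mathcal T$ containing $\lambda$. An edge $u\sigma\in\mathcal T$ with $u\in\mathcal P$ is *kept* if $u\sigma\in\mathcal P$, and *cut* otherwise. The *size* $|\mathcal P|$ is the number of kept and cut edges together, as in Pereira and Singer (1999). The pruning predicts with the last node $v_j$ of the path that it contains, and suffers the loss $l^t_{\mathcal P}=l^t_{v_j}$. We write $L_{\mathcal P}=\sum_{t=1}^T l^t_{\mathcal P}$.

For a learning rate $\beta\in(0,1)$, *Hedge* gives $\mathcal P$ the weight

$$W^t_{\mathcal P}=2^{-|\mathcal P|}\prod_{\tau<t}\beta^{\,l^\tau_{\mathcal P}}. \tag{1}$$

Its loss $l^t$ in round $t$ is the average of the losses $l^t_{\mathcal P}$ under these weights, and $L_A=\sum_{t=1}^T l^t$.

Until the appendix, the tree and the losses are finite.

## 3. The weight-allocation algorithm and its analysis

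The algorithm stores a weight $w(e)$ for each edge, terminal or not, and a weight $\bar w(u)$ for each node. All of them start at 1. We set $\bar w(u\bot)=0$ and abbreviate $s(e)=w(e)+\bar w(e)$. A superscript $t$ denotes a value before the update of round $t$. Initially every node satisfies

$$\bar w(u)=s(u\bot)\prod_{u\sigma\in\mathcal T}\frac{s(u\sigma)}{2}. \tag{2}$$

In round $t$, for $i=d,\dots,0$, the algorithm multiplies $w(v_{i+1})$ by $\beta^{\,l^t_{v_i}}$ and then resets $\bar w(v_i)$ so that (2) holds again. For complete trees this is figure 3 of Pereira and Singer (1999). For incomplete trees it is their modified rule, with $w(u\bot)$ holding the product of the weights of the edges missing at $u$.

Among the edges leaving $v_i$, only $v_{i+1}$ is on the path, so only one factor of (2) changes. Hence the ratios

$$c_i=\frac{\bar w(v_i)}{s(v_{i+1})},\qquad i=0,\dots,d, \tag{3}$$

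*are the same after the round as before it.* This is their equation (6), and the analysis needs nothing else from (2).

Now let $q(e)=\bar w(e)/s(e)$, so that $1-q(e)=w(e)/s(e)$ and $q(u\bot)=0$. Retain each edge $e$ of $\mathcal T$ independently with probability $q(e)$. The nodes still connected to the root form a random pruning. It equals $\mathcal P$ with probability

$$\pi(\mathcal P)=\prod_{e\text{ kept by }\mathcal P}q(e)\prod_{e\text{ cut by }\mathcal P}\bigl(1-q(e)\bigr), \tag{4}$$

and on the current path it predicts with $v_j$ with probability

$$p_j=q(v_1)\cdots q(v_j)\bigl(1-q(v_{j+1})\bigr). \tag{5}$$

In particular, $\pi$ and $(p_0,\dots,p_d)$ are probability distributions.

**Lemma 1.** *For every round $t$ and every pruning $\mathcal P$:*

1. $\bar w^{t+1}(\lambda)=\bar w^t(\lambda)\sum_{j=0}^d p^t_j\,\beta^{\,l^t_{v_j}}$;
2. $\bar w^t(\lambda)\,\pi^t(\mathcal P)=W^t_{\mathcal P}$, *and this also holds for $t=T+1$.*

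**Proof:** Fix the path of round $t$. Write out (5) and move each denominator one place to the left:

$$\bar w(\lambda)\,p_j\;=\;\bar w(v_0)\,\frac{\bar w(v_1)}{s(v_1)}\cdots\frac{\bar w(v_j)}{s(v_j)}\,\frac{w(v_{j+1})}{s(v_{j+1})}\;=\;c_0\cdots c_j\;w(v_{j+1}). \tag{6}$$

The round leaves every $c_i$ unchanged, so it multiplies $\bar w(\lambda)p_j$ by $\beta^{\,l^t_{v_j}}$. Summing over $j$ gives part 1.

Part 2 holds for $t=1$, when each of the $|\mathcal P|$ factors of (4) is $1/2$. Suppose that $\mathcal P$ predicts with $v_j$ in round $t$. The factors of (4) that lie on the path have product $p_j$, and the other factors do not change. So the round multiplies $\bar w(\lambda)\pi(\mathcal P)$ by $\beta^{\,l^t_{v_j}}$, just as it multiplies $W_{\mathcal P}$. □

Figure 1 summarizes the algorithm.

> **Input:** template tree $\mathcal T$, learning rate $\beta$
>
> **Initialize** each $w(e)$ and $\bar w(u)$ to 1 when first visited, with $\bar w(u\bot)=0$
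>
> **Do for** $t=1,2,\dots$
>
> - Find the path $v_0,\dots,v_{d+1}$ of $x^t$ and compute $c_0,\dots,c_d$ from (3).
> - Allocate the weight $p_j$ of (5) to node $v_j$, for $j=0,\dots,d$.
> - Receive the losses. For $i=d,\dots,0$, set $w(v_{i+1})\leftarrow w(v_{i+1})\,\beta^{\,l^t_{v_i}}$ and then $\bar w(v_i)\leftarrow c_i\,s(v_{i+1})$.

*Figure 1.* The algorithm of Pereira and Singer, with its allocation written out.

As in the original analysis, we charge unit time for an arithmetic operation and for following an edge.

**Theorem 1.** *Let $\mathcal T$ be a template tree, let $x^1,\dots,x^T$ be any instances, and let the node losses lie in $[0,1]$. The algorithm of figure 1 implements Hedge exactly: $\bar w^t(\lambda)$ is the sum of the weights (1), and $\pi^t$ is the normalized weight vector. For every pruning $\mathcal P$,*

$$L_A\le\frac{-\ln W^1_{\mathcal P}-\ln(\beta)L_{\mathcal P}}{1-\beta}=\frac{\ln(2)|\mathcal P|-\ln(\beta)L_{\mathcal P}}{1-\beta}.$$

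*Round $t$ takes time $O(|x^t|+1)$, independently of $K$.*

**Proof:** Since $\pi^t$ is a probability distribution, exactness is part 2 of the lemma. Thus the loss of *Hedge* is the loss of the allocation in figure 1, namely $l^t=\sum_j p^t_j\,l^t_{v_j}$.

We finish with the inequality used by Freund and Schapire (1997). By convexity, $\beta^z\le 1-(1-\beta)z$ for $z\in[0,1]$, so part 1 gives

$$\frac{\bar w^{t+1}(\lambda)}{\bar w^t(\lambda)}\le 1-(1-\beta)l^t\le\exp\bigl(-(1-\beta)l^t\bigr).$$

Multiply over $t$, and use $\bar w^1(\lambda)=1$ and part 2:

$$2^{-|\mathcal P|}\beta^{L_{\mathcal P}}=\bar w^{T+1}(\lambda)\,\pi^{T+1}(\mathcal P)\le\bar w^{T+1}(\lambda)\le\exp\bigl(-(1-\beta)L_A\bigr).$$

Taking logarithms gives the bound. With a running product for (5), figure 1 does a constant amount of work at each node of the path. □

Prediction needs no further argument. If node $u$ predicts $\hat y^t_u$, then the weighted average of the predictions of all prunings is

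$$\hat y^t=\sum_{j=0}^d p^t_j\,\hat y^t_{v_j}, \tag{7}$$

because the prunings that predict with $v_j$ have total normalized weight $p^t_j$. This is the average to which Pereira and Singer apply their output function $F_\beta$.

For the logarithmic loss, each $\hat y^t_u$ is a distribution over outcomes, and $l^t_u=-\ln\hat y^t_u(y^t)$ for the observed outcome $y^t$.

**Theorem 2.** *Run the algorithm of figure 1 with the logarithmic loss and $\beta=\exp(-1)$, and predict with (7). Then for every sequence of instances and outcomes and every pruning $\mathcal P$,*

$$-\sum_{t=1}^T\ln\hat y^t(y^t)\le\ln(2)|\mathcal P|+L_{\mathcal P}.$$

**Proof:** Lemma 1 did not use a bound on the losses. Here $\beta^{\,l^t_u}=\hat y^t_u(y^t)$, so part 1 says that $\hat y^t(y^t)=\bar w^{t+1}(\lambda)/\bar w^t(\lambda)$. As in DeSantis, Markowsky, and Wegman (1988), the total loss therefore telescopes to $-\ln\bar w^{T+1}(\lambda)$. By part 2 this is at most $-\ln W^{T+1}_{\mathcal P}=\ln(2)|\mathcal P|+L_{\mathcal P}$. □

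## 4. Comparison with earlier proofs

Before it can invoke the *Hedge* bound and form predictions, the analysis of Pereira and Singer needs five steps:

- a recurrence for the sum over all prunings of each subtree, proved by splitting into $2^K$ cases;
- a separate version of that recurrence for incomplete trees, which they sketch;
- a factorization of the weight of a pruning over its terminal edges;
- an induction showing that the prior sums to one;
- a second recurrence for the predictions.

The first step can be shortened by appealing to distributivity or independence, but it remains a statement about all subtrees that must then be tied to the losses and predictions. Here the coins and identity (6) replace all five steps.

The closest earlier work shows that a product distribution such as (4) keeps its form under Bayesian updating. This goes back at least to Matsushima and Hirasawa (1994), and Dimitrakakis (2010) gives a version based on stopped random walks. Nakahara et al. (2021, 2022) develop the general theory, and the second of these papers covers edge-based prunings. Papageorgiou and Kontoyiannis (2022, Proposition 3.2) use the node-based counterpart of our $q$. In online learning, Takimoto and Warmuth (2003) likewise renormalize edge probabilities after multiplicative updates. Thus formulas (4) and (5), and in substance the statement of Lemma 1, are known.

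The batch arguments in that literature use a recurrence over subtrees or an induction on the size of the tree. The sequential ones introduce a backward recurrence along the path (see Nakahara & Matsushima, 2024, Proposition 1). In our notation it reads

$$m_d=\beta^{\,l_{v_d}},\qquad m_i=\bigl(1-q(v_{i+1})\bigr)\beta^{\,l_{v_i}}+q(v_{i+1})\,m_{i+1}.$$

The shortest proof of Theorem 1 that we can assemble from these sources takes this second route. One shows by induction along the path that $\bar w(v_i)$ is multiplied by $m_i$, derives update formulas for $q$ and for $1-q$, and cancels the resulting factors. Identity (6) regroups the weights themselves, before any update is made. The quantities $m_i$, their induction and both update formulas then disappear, and we never compute how any $q(e)$ changes. We have not seen this argument elsewhere.

Two other approaches give loss bounds for prunings. Takimoto, Maruoka, and Vovk (2001) turn the dynamic program for the best pruning into an online algorithm, which again recurses over subtrees. Freund et al. (1997) and Luo and Schapire (2015) treat edges as sleeping experts, which gives different algorithms with bounds of a different form.

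## 5. Conclusions

The algorithm of Pereira and Singer is correct because it preserves the ratios (3). Through identity (6), this property yields the exact mixture weights, their sum and the prediction rule, and each loss bound follows in a few lines. The proof looks at only one path and one pruning at a time, so neither the alphabet size nor the completeness of the tree plays a role.

## Appendix: On infinite trees, zero weights and other priors

*Infinite trees.* Let $\mathcal T$ be infinite, with a finite path for each instance. The bounds have content only for finite $\mathcal P$. Truncate $\mathcal T$ at a depth greater than that of $\mathcal P$ and of all $T$ paths. This changes neither the run of figure 1, nor $|\mathcal P|$, nor $L_{\mathcal P}$, so the loss and time bounds carry over.

*Zero weights.* A factor $\beta^{\,l}$ can vanish if $\beta=0$ (we read $0^0=1$ and $0\cdot\infty=0$), or if a node gives the outcome probability zero. In that case define $q(e)$ and $c_i$ to be 0 whenever their denominators vanish.

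If $s(v_{i+1})=0$ before a round, then $\bar w(v_i)=0$ by (2), and both stay zero because no weight ever increases. So figure 1 still maintains (2), and $\bar w(v_i)=c_i\,s(v_{i+1})$ holds before and after the round, with $c_i$ the value computed at its start. Since $s(e)q(e)=\bar w(e)$ and $s(e)(1-q(e))=w(e)$ always hold, we have at both times

$$\bar w(v_i)\,q(v_{i+1})=c_i\,\bar w(v_{i+1}),\qquad \bar w(v_j)\bigl(1-q(v_{j+1})\bigr)=c_j\,w(v_{j+1}).$$

Chaining these equalities gives $\bar w(\lambda)p_j=c_0\cdots c_j\,w(v_{j+1})$ without division, so Lemma 1 stands. If $W^{T+1}_{\mathcal P}=0$, the bound for $\mathcal P$ is infinite. Otherwise $\bar w^t(\lambda)\ge W^t_{\mathcal P}>0$ throughout, and both theorems follow as before.

*Other priors.* Suppose the prior cuts each edge $e$ of $\mathcal T$ independently with probability $\theta_e\in(0,1)$. Start figure 1 from $w(e)=\theta_e$ and $\bar w(e)=1-\theta_e$ on those edges, leaving the other initial values unchanged. Then $\pi^1$ is the prior and figure 1 still preserves the ratios (3). For finite losses and $\beta\in(0,1)$, the proofs of Section 3 apply with $\pi^1(\mathcal P)$ in place of $2^{-|\mathcal P|}$.
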